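\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Vh}{\mathcal{V}_h}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\op}{\mathrm{op}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diam}{diam}

\title{On the Optimal Finite Noise Reconstruction of Covariance Kernels from Random Discrete Data in $L^p$ and in the Uniform Norm}
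\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The covariance of a random field often has to be recovered from $M$ samples on a mesh of width $h$, and then reduced to a model with $L$ random variables. For fields with paths in $H^s(\dom)$, $\dom\subset\R^d$, Griebel, Li and Rieger bounded the resulting error in $L^2$ under conditions on spectral gaps and off-diagonal decay. We determine the minimax error, without these conditions, in every $L^p$ with $1\le p\le\infty$ and $s>d(\frac12-\frac1p)_+$. It is of exact order
\[
L^{-\frac{2s}{d}-\frac12}+h^{s-d(\frac12-\frac1p)_+}+M^{-\frac12}.
\]
Thus the rate in $L$ known in $L^2$ persists in the uniform norm, with no logarithmic loss. It is attained by one positive semidefinite estimator which uses neither $s$ nor $p$. We also find the exact rate of the truncated Karhunen-Lo\`eve expansion. This rate is suboptimal for every $p>2$, and it changes its form at $p=2+2s/d$. As a consequence, we obtain necessary and sufficient conditions on $L$, $h$ and $M$ for a given accuracy.
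\end{abstract}

\section{Introduction}\label{sec:intro}
Random fields describe uncertain coefficients in differential equations and serve as priors in machine learning. In a computation, such a field is replaced by a finite noise model $\sum_{\ell\le L}\xi_\ell f_\ell$ with uncorrelated standardized variables $\xi_\ell$. Its covariance $\sum_{\ell\le L}f_\ell\otimes f_\ell$ should be close to the true covariance $R$, and $L$ should be small, since it is the dimension of all subsequent stochastic problems. Often the accuracy is needed pointwise. For example, a centered Gaussian field $\kappa$ satisfies $\E\prod_i e^{\kappa(x_i)}=\exp(\frac12\sum_{i,j}R(x_i,x_j))$. A uniform error bound for $R$ thus controls the relative error in each moment of a lognormal coefficient, whereas an $L^2$ bound does not even control the variance $R(x,x)$.

To fix the setting, let $\dom\subset\R^d$ be a bounded polyhedral Lipschitz domain and let $\kappa:\Omega\times\dom\to\R$ be a centered random field. Its covariance and the Karhunen-Lo\`eve (KL) truncation of the covariance are
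\[
R=\E[\kappa\otimes\kappa]=\sum_{\ell\ge1}\lambda_\ell\,\phi_\ell\otimes\phi_\ell,\qquad R^L=\sum_{\ell\le L}\lambda_\ell\,\phi_\ell\otimes\phi_\ell,
\]
where $\lambda_1\ge\lambda_2\ge\dots\ge0$ and the $\phi_\ell$ are orthonormal in $L^2(\dom)$. Eigenvalues may be multiple. For $s>0$ and $1\le p\le\infty$ we abbreviate
\[
\sigma:=\frac sd,\qquad \vartheta:=\max\Big\{\frac12-\frac1p,0\Big\},
\]
and we write $\|\cdot\|_p$ for the norm of $L^p(\dom)$ or of $L^p(\dom\times\dom)$.

\begin{assumption}\label{A:field}
It holds that $\sigma>\vartheta$ and $\E\|\kappa\|_{H^s(\dom)}^4\le1$.
\end{assumption}

After scaling, this covers every Gaussian field with paths in $H^s(\dom)$ and every field in $L^\infty(\Omega,H^s(\dom))$. Next, let $\mathcal T_h$ belong to a shape regular, quasi-uniform family of triangulations, where $h$ is the maximal element diameter. Let $\Vh$ be the space of continuous piecewise polynomials of degree at most $k$, where $k\ge1$ and $s<k+1$.

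\begin{assumption}\label{A:obs}
The observation map $\Pi_h:H^s(\dom)\to\Vh$ is linear and satisfies
\[
\|v-\Pi_hv\|_2\le C_\Pi h^s\|v\|_{H^s(\dom)},\qquad \|v-\Pi_hv\|_p\le C_\Pi h^{s-d\vartheta}\|v\|_{H^s(\dom)}.
\]
\end{assumption}

These are the usual estimates for the $L^2$-projection and, if $s>d/2$, for nodal interpolation, cf.\ \cite{BS}. The data are $\Pi_h\kappa_1,\dots,\Pi_h\kappa_M$ for independent copies $\kappa_m$ of $\kappa$. We denote the sample covariance by
\[
R^{(h;M)}:=\frac1M\sum_{m=1}^M\Pi_h\kappa_m\otimes\Pi_h\kappa_m
\]
and its $L$-term KL truncation by $R^{(L;h;M)}$.

This problem was posed by Griebel, Li and Rieger \cite{GLR}, who truncate a tapered sample covariance. For an orthonormal basis of $\Vh$, their estimate in expectation \cite[Theorem 5.2]{GLR}, which is also the main result of the later version \cite{GLR2}, reads
\begin{equation}\label{eq:GLR}
\E\|R-R^{(L;h;M)}_{\rm tap}\|_2\lesssim L^{-2\sigma-\frac12}+\big(L^{\frac12}+G(L)\big)\tilde\rho_h(M)^{\frac12}+L^{\frac12}h^{-d}e^{-M\rho_1H(L)}.
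\end{equation}
Here $G(L)$ and $H(L)$ are built from the gaps between the first $L+1$ eigenvalues, $\rho_1$ is a constant, and $\tilde\rho_h(M)\gtrsim M^{-1}$ is the rate of the tapering estimator. The bound requires a Gaussian field, off-diagonal decay of the covariance matrix, the relation $h^s\lesssim\lambda_L$, and values of $h$ and $M$ which resolve the gaps.

Our aim is to find the best possible bound, and to do so on the whole scale of $L^p$ norms. We construct a positive semidefinite estimator $\widetilde R^{(L;h;M)}\in\Vh\otimes\Vh$ of rank at most $L$ which depends on neither $s$ nor $p$. Our central result, Theorem \ref{thm:main}, is that
\begin{equation}\label{eq:intro1}
\E\|R-\widetilde R^{(L;h;M)}\|_p\lesssim L^{-2\sigma-\frac12}+h^{s-d\vartheta}+M^{-\frac12}
\end{equation}
for all $L$, $h$ and $M$. By Theorem \ref{thm:lower}, no estimator of rank at most $L$ has a smaller worst case error, up to a constant. For $p=2$ and $h^s\lesssim\lambda_L$, the bound keeps the first term of \eqref{eq:GLR} and replaces the other two by $M^{-1/2}$.

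Our second result concerns the KL truncation itself. We show that
\begin{equation}\label{eq:gamma}
\E\|R-R^{(L;h;M)}\|_p\lesssim L^{-\gamma}+h^{s-d\vartheta}+M^{-\frac12},\qquad
\gamma:=\begin{cases}2\sigma+\frac12,&1\le p\le2,\\[1pt] 2\sigma+\frac1p,&2\le p\le2+2\sigma,\\[1pt] (2\sigma+1)(1-\frac\vartheta\sigma),&2+2\sigma\le p\le\infty,\end{cases}
\end{equation}
and that $\gamma$ cannot be increased, see Theorem \ref{thm:KLsharp}. In the uniform norm $\gamma=\frac{2s}d-\frac d{2s}$, which is the exact worst case speed of convergence in Mercer's theorem for our class. For $p>2$, the estimate \eqref{eq:intro1} therefore needs a different way of reducing the rank.

Let us relate this to earlier work. For $p=2$, the two upper bounds follow from the eigenvalue estimates in \cite{GL} and the Monte Carlo estimate in a Hilbert space, and we regard this case as elementary. Dimension-free bounds for sample covariances and for principal component analysis in Hilbert spaces are given in \cite{KL,RW}. Minimax rates without a rank constraint are known for structured covariance operators in the operator norm \cite{ACSW}, for noisy data on a common grid in the uniform norm \cite{BH}, and for sparse to dense designs \cite{YY}. Upper bounds for the uniform error of Mercer's series were derived in \cite{Tak} for kernels of class $C^{2m}$, and Mercer expansions in Sobolev spaces are studied in \cite{Rad}.

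That a rate of approximation can survive the passage from $L^2$ to $L^\infty$ was discovered by Kashin \cite{Kas} for Kolmogorov widths. Temlyakov \cite{Tem1,Tem2} proved such results for bilinear approximation. For periodic kernels with $d=1$ and large $s$, the exponent of $L$ in \eqref{eq:intro1} can be deduced from his estimates, but the approximants need not be positive semidefinite and so need not be covariances. Positivity leads to dimension reduction for inner products. There, a random projection with a union bound costs a logarithm of the number of vectors. The sharp form of this logarithm was studied by Alon and Klartag \cite{AK} and, for distances, was recently settled by Jain \cite{Jain}.

The new ingredient behind \eqref{eq:intro1} is Theorem \ref{thm:matrix}. It approximates any positive semidefinite matrix $A$ by a positive semidefinite matrix of rank at most $2n$ with entrywise error $2n^{-3/2}\tr A$, regardless of the size of $A$. Its proof is deterministic. It combines the dimension count of Barvinok \cite{Bar} and Pataki \cite{Pat} with the freezing of tight constraints used in discrepancy theory \cite{LM}. The critical case of \eqref{eq:gamma} rests on an inequality of Lieb--Thirring type \cite{LT} for finite element functions, which we prove by Rumin's method \cite{Rum}.

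Section \ref{sec:prelim} collects notation and sampling estimates. Section \ref{sec:KL} treats the KL truncation of discrete kernels, and Section \ref{sec:compress} constructs the new approximation. Section \ref{sec:error} contains the overall upper and lower bounds. We discuss the choice of the parameters in Section \ref{sec:discussion} and conclude in Section \ref{sec:conclusion}.

\section{Notation and basic facts}\label{sec:prelim}
The constants hidden in $\lesssim$, $\gtrsim$ and $\sim$ depend only on $\dom$, $s$, $p$, $k$, $C_\Pi$ and the regularity of the meshes. The space $H^s=H^s(\dom)$ consists of the restrictions of functions in $H^s(\R^d)$ and carries the quotient norm. Since $\sigma>\vartheta$, it embeds into $L^p(\dom)$.

For a vector or a matrix, $|\cdot|_q$ is the $\ell^q$ norm of the entries, and $|\cdot|=|\cdot|_2$. The spectral norm is $\|\cdot\|_\op$, and $\preceq$ is the semidefinite order. Kernels are identified with their integral operators. Linear maps act componentwise on vector valued functions. For $\vec v:\dom\to\R^N$ we put $\|\vec v\|_2^2=\int_\dom|\vec v|^2$ and
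\[
T_{\vec v}(x,y):=\vec v(x)\cdot\vec v(y).
\]
We say that $\vec v\in\Vh^N$ has \emph{energy at most $S$} if $\vec v=\Pi_h\vec g$ with $\sum_i\|g_i\|_{H^s}^2\le S$. In this case $\|\vec v\|_2^2\lesssim S$. Moreover, $Q\vec v=\Pi_hQ\vec g$ has energy at most $S$ for every orthogonal projector $Q$ in $\R^N$.

The samples enter the analysis through
\[
R^{(M)}:=\frac1M\sum_{m=1}^M\kappa_m\otimes\kappa_m,\qquad S_M:=\frac1M\sum_{m=1}^M\|\kappa_m\|_{H^s}^2.
\]
We recall Bernstein's inequality in a separable Hilbert space \cite{PS}. If $\zeta_1,\dots,\zeta_M$ are independent, identically distributed and centered, with $\E\|\zeta_1\|^q\le\frac12q!\,b^q$ for all integers $q\ge2$, then
\begin{equation}\label{eq:bernstein}
\mathbb P\Big\{\Big\|\frac1M\sum_m\zeta_m\Big\|>4b\sqrt{t/M}\Big\}\le2e^{-t}\qquad\text{for }0<t\le M.
\end{equation}

\begin{lemma}[Sampling error]\label{lem:sampling}
It holds that $\E S_M\le1$ and $\E\|R-R^{(M)}\|_p\lesssim M^{-1/2}$. If $\kappa$ is Gaussian and $1\le t\le M$, then $S_M\lesssim1$ and $\|R-R^{(M)}\|_p\lesssim\sqrt{t/M}$ with probability at least $1-4e^{-t}$.
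\end{lemma}
\begin{proof}
We may assume $p\ge2$. Write an element of the Hilbert tensor product $H^s\otimes H^s$ as $F=\sum_if_i\otimes e_i$ with $e_i$ orthonormal in $H^s$. The Sobolev embedding in the second variable, the triangle inequality in $L^{p/2}$ and the embedding in the first variable give
\[
\|F\|_p^2\lesssim\Big\|\sum_if_i^2\Big\|_{p/2}\le\sum_i\|f_i\|_p^2\lesssim\|F\|_{H^s\otimes H^s}^2.
\]
By independence, $\E\|R-R^{(M)}\|^2_{H^s\otimes H^s}\le M^{-1}\E\|\kappa\|_{H^s}^4\le M^{-1}$. Also $\E S_M=\E\|\kappa\|_{H^s}^2\le1$.

In the Gaussian case, $\|\kappa\|_{H^s}^2$ has the law of $\sum_ia_i\xi_i^2$ with standard normal $\xi_i$, $a_i\ge0$ and $\sum_ia_i\le1$. Hence $\E\|\kappa\|_{H^s}^{2q}\le\E\xi_1^{2q}\le2^qq!$. Thus \eqref{eq:bernstein} applies with $b=8$ to the centered versions of $\kappa_m\otimes\kappa_m$ and of $\|\kappa_m\|_{H^s}^2$.
\end{proof}

\section{Karhunen-Lo\`eve expansion: Discrete level}\label{sec:KL}
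\subsection{Multilevel decomposition of the finite element space}
Functions in $\Vh$ need not belong to $H^s$, and the mesh need not arise from refinement. We therefore measure smoothness by polynomial approximation on patches.

Let $r_j:=2^jh$, and let $j^*\ge1$ be the first index with $r_{j^*}>\diam\dom$, so that $r_{j^*}\sim1$. Put $\cU_0:=\mathcal T_h$. For $1\le j\le j^*$, choose a maximal set $Z_j\subset\overline\dom$ of points with mutual distances at least $r_j$. Let $\cU_j$ be the family of patches $\overline\dom\cap B(z,2r_j)$, indexed by $z\in Z_j$, where $B$ denotes a closed ball. The family $\cU_{j^*}$ has one member. A volume comparison shows that $\#\cU_j\lesssim r_j^{-d}$ and that the balls of one level have bounded overlap. The patches of level $0$ overlap only in null sets.

Each $U\in\cU_j$, $j\ge0$, lies in a ball $B(z,2r_j)$ with $z\in\overline\dom$. It contains a ball of radius $\gtrsim r_j$, by the mesh regularity for $j=0$ and by the cone condition for $j\ge1$. For $j<j^*$, choose $z^+\in Z_{j+1}$ with $|z-z^+|\le r_{j+1}$. The corresponding patch $U^+\in\cU_{j+1}$ contains $U$, and we call it the parent of $U$. Let $U^\circ\subset U$ be the union of the mesh elements which descend from $U$, with $U^\circ=U$ on level $0$. On each level the sets $U^\circ$, some of which may be empty, partition $\dom$ up to null sets.

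Let $\nu$ be the dimension of the space of polynomials of degree at most $k$. Let $P_U$ be the $L^2(U)$-orthogonal projection onto this space, and let $e_{(U,1)},\dots,e_{(U,\nu)}$ be an $L^2(U)$-orthonormal basis of it. Comparing norms of polynomials on the inner and the outer ball gives $|e_{(U,a)}|\lesssim r_j^{-d/2}$ on $U$. For $\alpha=(U,a)\in\Lambda_j:=\cU_j\times\{1,\dots,\nu\}$ we set
\[
\chi_\alpha:=1_{U^\circ}e_\alpha,\qquad c_\alpha(v):=\int_Uv\,e_\alpha,\qquad \delta_\alpha(v):=\int_U(v-P_{U^+}v)\,e_\alpha,
\]
with $P_{U^+}v:=0$ on level $j^*$. The function $\cP_jv:=\sum_{\alpha\in\Lambda_j}c_\alpha(v)\chi_\alpha$ equals $P_Uv$ on $U^\circ$. With $\cP_{j^*+1}:=0$ we therefore have, almost everywhere,
\begin{equation}\label{eq:telescope}
\cP_0v=v\quad\text{for }v\in\Vh,\qquad \cP_jv-\cP_{j+1}v=\sum_{\alpha\in\Lambda_j}\delta_\alpha(v)\chi_\alpha.
\end{equation}
For an integer $n\ge\nu$, let $J(n)$ be the first level with $\#\Lambda_{J(n)}\le n$. If $J(n)>0$, then $n<\#\Lambda_{J(n)-1}\lesssim r_{J(n)}^{-d}$. Hence
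\begin{equation}\label{eq:J}
J(n)=0\quad\text{or}\quad r_{J(n)}\lesssim n^{-1/d}.
\end{equation}

\begin{lemma}[Stability and approximation]\label{lem:multi}
Let $0\le j,j'\le j^*$. For $p\ge2$, every matrix $X\in\R^{\Lambda_j\times\Lambda_{j'}}$ and every $v\in L^2(\dom)$,
\begin{align}
\Big\|\sum_{\alpha\in\Lambda_j,\ \beta\in\Lambda_{j'}}X_{\alpha\beta}\,\chi_\alpha\otimes\chi_\beta\Big\|_p&\lesssim(r_jr_{j'})^{-d\vartheta}|X|_p,\label{eq:synthesis}\\
\sum_{\alpha\in\Lambda_j}\delta_\alpha(v)^2&\lesssim\|v\|_2^2.\label{eq:bessel}
\end{align}
If $\vec v\in\Vh^N$ has energy at most $S$, then
\begin{equation}\label{eq:energy}
\sum_{i=0}^{j^*}r_i^{-2s}\|\vec v-\cP_i\vec v\|_2^2\lesssim S\qquad\text{and}\qquad\sum_{\alpha\in\Lambda_j}|\delta_\alpha(\vec v)|^2\lesssim r_j^{2s}S.
\end{equation}
\end{lemma}
\begin{proof}
The product of a set $U^\circ$ of level $j$ and one of level $j'$ has measure $\lesssim(r_jr_{j'})^d$. At most $\nu^2$ terms of the sum in \eqref{eq:synthesis} are nonzero on it, and each is $\lesssim|X_{\alpha\beta}|(r_jr_{j'})^{-d/2}$ in absolute value. This gives \eqref{eq:synthesis}.

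Define seminorms by $\eta_j(v)^2:=\sum_{U\in\cU_j}\|v-P_Uv\|_{L^2(U)}^2$ for $j\le j^*$ and by $\eta_{j^*+1}(v):=\|v\|_2$. Bessel's inequality and the bounded overlap yield
\begin{equation}\label{eq:eta}
\|v-\cP_jv\|_2\le\eta_j(v)\lesssim\|v\|_2,\qquad \sum_{\alpha\in\Lambda_j}\delta_\alpha(v)^2\le\sum_{U\in\cU_j}\|v-P_{U^+}v\|_{L^2(U)}^2\lesssim\eta_{j+1}(v)^2.
\end{equation}
This proves \eqref{eq:bessel}.

Now let $g\in H^s$, extended to $\R^d$ with the same norm. For $1\le j\le j^*$, split $g$ into its parts with frequencies $|\xi|\le r_j^{-1}$ and $|\xi|>r_j^{-1}$. We apply the Bramble--Hilbert lemma on the balls $B(z,2r_j)$ to the first part and \eqref{eq:eta} to the second, and obtain
\[
\eta_j(g)^2\lesssim\int_{\R^d}\min\{1,r_j|\xi|\}^{2k+2}|\hat g(\xi)|^2\dd\xi.
\]
Since $0<s<k+1$, we have $\sum_jr_j^{-2s}\min\{1,r_j|\xi|\}^{2k+2}\lesssim|\xi|^{2s}$. Furthermore, $\eta_j(g-\Pi_hg)\lesssim h^s\|g\|_{H^s}$ and $\sum_j(h/r_j)^{2s}\lesssim1$. At the two ends, $\eta_0(\Pi_hg)=0$ and $\eta_{j^*+1}(\Pi_hg)\lesssim\|g\|_{H^s}$ with $r_{j^*+1}\sim1$. Altogether,
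\[
\sum_{j=0}^{j^*+1}r_j^{-2s}\eta_j(\Pi_hg)^2\lesssim\|g\|_{H^s}^2.
\]
Summing over the components of $\vec v$ and using \eqref{eq:eta} gives \eqref{eq:energy}.
\end{proof}

\subsection{$L$-term truncation in $L^p$}
In this subsection $\vec v\in\Vh^N$ has energy at most $S$. Its singular value decomposition is $\vec v=\sum_\ell\sqrt{\mu_\ell}\,\varphi_\ell\vec z_\ell$, with $\mu_1\ge\mu_2\ge\dots$ and orthonormal systems $\varphi_\ell\in\Vh$ and $\vec z_\ell\in\R^N$. The sequence $(\mu_\ell)$ is continued by zeros. The KL truncation of $T_{\vec v}$ is $T_{\vec v}^L=\sum_{\ell\le L}\mu_\ell\,\varphi_\ell\otimes\varphi_\ell$. We first note a discrete version of the decay estimate in \cite{GL}.

\begin{lemma}[Eigenvalue decay]\label{lem:decay}
For all $L\ge1$, we have $\sum_{\ell>L}\mu_\ell\lesssim SL^{-2\sigma}$ and $\mu_{L+1}\lesssim SL^{-2\sigma-1}$.
\end{lemma}
\begin{proof}
If the components of $\vec v'$ span a space of dimension at most $n$, then $\sum_{\ell>n}\mu_\ell\le\|\vec v-\vec v'\|_2^2$ by the optimality of the singular value decomposition. Take $\vec v'=\cP_{J(n)}\vec v$ for $n\ge\nu$ and $\vec v'=0$ for $0\le n<\nu$. By \eqref{eq:telescope}, \eqref{eq:J} and \eqref{eq:energy}, we get $\sum_{\ell>n}\mu_\ell\lesssim S(n+1)^{-2\sigma}$. Finally, $\frac L2\mu_{L+1}\le\sum_{\ell>\lfloor L/2\rfloor}\mu_\ell$.
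\end{proof}

\begin{theorem}\label{thm:trunc}
With $\gamma$ from \eqref{eq:gamma}, it holds that $\|T_{\vec v}-T_{\vec v}^L\|_p\lesssim SL^{-\gamma}$ for all $L\ge1$.
\end{theorem}
\begin{proof}
By scaling and H\"older's inequality we may assume $S=1$ and $p\ge2$. The error equals $T_{\vec w}$, where $\vec w:=\sum_{\ell>L}\sqrt{\mu_\ell}\,\varphi_\ell\vec z_\ell$. This is the image of $\vec v$ under an orthogonal projector in $\R^N$, so it has energy at most $1$. Put $\rho:=|\vec w|^2$ and $\mu:=L^{-2\sigma-1}$. For $f\in L^2(\dom)$ and $\vec z\in\R^N$, Lemma \ref{lem:decay} gives
\begin{equation}\label{eq:tail}
\int_\dom\rho\lesssim L^{-2\sigma},\qquad\Big|\int_\dom f\vec w\Big|^2\lesssim\mu\|f\|_2^2,\qquad\|\vec z\cdot\vec w\|_2^2\lesssim\mu|\vec z|^2.
\end{equation}

\emph{The case $2\le p\le2+2\sigma$.} The second bound in \eqref{eq:tail} shows $|c_\alpha(\vec w)|^2\lesssim\mu$. Hence $|\cP_j\vec w|^2\le t_j/4$ almost everywhere, where $t_j:=C\mu r_j^{-d}$ with a suitable constant $C$. In particular $\rho\le t_0$. On the set $\{\rho>t_j\}$ we have $|\cP_j\vec w|\le\frac12|\vec w|$, and thus $\rho\le4|\vec w-\cP_j\vec w|^2$. We split $\dom$ into $\{\rho\le t_{j^*}\}$ and the sets $\{t_j<\rho\le t_{j-1}\}$. Since $t_{j-1}^{2\sigma}\sim\mu^{2\sigma}r_j^{-2s}$, the estimate \eqref{eq:energy} yields the Lieb--Thirring type inequality
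\begin{equation}\label{eq:LT}
\int_\dom\rho^{1+2\sigma}\le t_{j^*}^{2\sigma}\int_\dom\rho+4\sum_{j=1}^{j^*}t_{j-1}^{2\sigma}\|\vec w-\cP_j\vec w\|_2^2\lesssim\mu^{2\sigma}.
\end{equation}
With $\theta:=(p-2)/(2\sigma)\in[0,1]$, H\"older's inequality now gives
\[
\int_\dom\rho^{p-1}\le\Big(\int_\dom\rho\Big)^{1-\theta}\Big(\int_\dom\rho^{1+2\sigma}\Big)^\theta\lesssim L^{-2\sigma(p-1)}.
\]
Next, $T_{\vec w}(x,y)^2\le\rho(x)\rho(y)$ implies $|T_{\vec w}(x,y)|^{p-2}\le\frac12(\rho(x)^{p-2}+\rho(y)^{p-2})$. By symmetry and the third bound in \eqref{eq:tail} with $\vec z=\vec w(x)$,
\[
\|T_{\vec w}\|_p^p\le\int_\dom\rho(x)^{p-2}\int_\dom T_{\vec w}(x,y)^2\dd y\dd x\lesssim\mu\int_\dom\rho^{p-1}\lesssim L^{-2\sigma p-1}.
\]

\emph{The case $2+2\sigma<p\le\infty$.} Let $W_j$ be the matrix with rows $\delta_\alpha(\vec w)$, $\alpha\in\Lambda_j$. Then $\|W_j\|_\op\le|W_j|_2\lesssim r_j^s$ by \eqref{eq:energy}, and $\|W_j\|_\op\lesssim\mu^{1/2}$ by \eqref{eq:bessel} and \eqref{eq:tail}. The matrix $X=W_jW_{j'}^T$ satisfies
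\[
|X|_\infty\le\|W_j\|_\op\|W_{j'}\|_\op,\qquad|X|_2^2\le\big(\|W_j\|_\op|W_{j'}|_2\big)\big(|W_j|_2\|W_{j'}\|_\op\big).
\]
Therefore $|X|_p\le|X|_2^{2/p}|X|_\infty^{1-2/p}\le m_jm_{j'}$ with $m_j:=\|W_j\|_\op^{1-1/p}|W_j|_2^{1/p}$. We expand $\vec w$ over all levels by \eqref{eq:telescope} and apply \eqref{eq:synthesis} to each pair of levels. This gives
\[
\|T_{\vec w}\|_p^{1/2}\lesssim\sum_jr_j^{-d\vartheta}m_j\lesssim\sum_j\min\Big\{r_j^{s-d\vartheta},\ \mu^{\frac12(1-\frac1p)}r_j^{\frac sp-d\vartheta}\Big\}.
\]
Here $s-d\vartheta>0$, and $\frac sp-d\vartheta<0$ because $p>2+2\sigma$. The two expressions agree at the radius $\mu^{1/(2s)}$. Summing a geometric series on each side of this radius, we obtain $\|T_{\vec w}\|_p\lesssim\mu^{1-\vartheta/\sigma}=L^{-\gamma}$.
\end{proof}

\section{Approximation of the covariance matrix beyond spectral truncation}\label{sec:compress}
The error of a spectral truncation is positive semidefinite, so all the discarded variance appears on its diagonal. We now redistribute this variance instead of discarding it.

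\subsection{Rank reduction for positive semidefinite matrices}
\begin{theorem}\label{thm:matrix}
Let $A\in\R^{N\times N}$ be symmetric positive semidefinite and let $n\ge1$ be an integer. There is a symmetric positive semidefinite matrix $B$ with $\rank B\le2n$, $\ran B\subset\ran A$ and $\tr B=\tr A$ such that
\[
|A-B|_q\le2\,n^{-\frac32+\frac2q}\tr A\qquad\text{for all }2\le q\le\infty.
\]
\end{theorem}
\begin{proof}
We may assume $\tr A=1$. Split the spectral decomposition as $A=A_0+A_1$, where $A_0$ carries the eigenvalues larger than $1/n$. Then $\rank A_0\le n\tr A_0$. With $\tau:=2n^{-3/2}$, consider the compact convex set
\[
\mathcal C:=\big\{X=X^T:\ \ran X\subset\ran A_1,\ \ 0\preceq X\preceq n^{-1}I,\ \ \tr X=\tr A_1,\ \ |X-A_1|_\infty\le\tau\big\},
\]
which contains $A_1$. Since $\tr(XA_1)\ge0$, every $X\in\mathcal C$ satisfies
\begin{equation}\label{eq:frob}
|X-A_1|_2^2\le\tr X^2+\tr A_1^2\le2/n.
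\end{equation}
Call a position $(i,j)$ \emph{tight} if $|(X-A_1)_{ij}|=\tau$. By \eqref{eq:frob}, at most $2/(n\tau^2)=n^2/2$ positions are tight. Let $F(X)$ be the span of the eigenvectors of $X$ with eigenvalues in the open interval $(0,1/n)$.

Suppose that $\dim F(X)\ge n+1$. The symmetric matrices with range in $F(X)$ then form a space of dimension at least $(n+1)(n+2)/2>n^2/2+1$. It contains some $Y\ne0$ which has trace zero and vanishes at all tight positions. Both $X$ and $Y$ leave $F(X)$ invariant, and $Y$ vanishes on $F(X)^\perp$. Hence $X+tY\in\mathcal C$ for small $t>0$. We replace $X$ by $X+tY$ with the largest such $t$. Tight positions stay tight, and $F(X)$ does not grow. By the maximality of $t$, either a new position becomes tight or $\dim F(X)$ decreases.

Starting from $A_1$, after at most $N+n^2/2$ such steps we reach some $X\in\mathcal C$ with $\dim F(X)\le n$. At most $n\tr A_1$ eigenvalues of $X$ equal $1/n$. Thus $B:=A_0+X$ has rank at most $n\tr A_0+n\tr A_1+n=2n$. We have $|A-B|_2\le2n^{-1/2}$ and $|A-B|_\infty\le2n^{-3/2}$, and H\"older's inequality gives the remaining values of $q$.
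\end{proof}

The order is sharp for each $q$. Indeed, if $A$ is the identity of size $4n$ and $\rank B\le2n$, then $|A-B|_q\ge(4n)^{2/q-1}|A-B|_2\ge(4n)^{2/q-1}\sqrt{2n}$.

\subsection{Rank reduction for discrete covariance kernels}
Let $\vec v\in\Vh^N$, $L\ge1$ and $n:=\lfloor L/3\rfloor$. We define a kernel $\widetilde T_{\vec v}^L$. If $n<\nu$, we take $\widetilde T^L_{\vec v}:=T^L_{\vec v}$. If $n\ge\nu$ and $J(n)=0$, then $\dim\Vh\le n$ and we take $\widetilde T^L_{\vec v}:=T_{\vec v}$. Otherwise we put $J:=J(n)$ and proceed in three steps.
\begin{enumerate}
\item Let $Q$ be the orthogonal projector in $\R^N$ onto the span of the vectors $c_\alpha(\vec v)$, $\alpha\in\Lambda_J$. Put $\vec w:=(I-Q)\vec v$.
\item For $0\le j<J$ and $\alpha\in\Lambda_j$, put
\[
\omega_j:=(J-j)\Big(\sum_{\beta\in\Lambda_j}|\delta_\beta(\vec w)|^2\Big)^{1/2},\qquad\vec u_\alpha:=\omega_j^{-1}\delta_\alpha(\vec w),
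\]
with $\vec u_\alpha:=0$ if $\omega_j=0$. Let $W$ be the matrix whose rows are all these $\vec u_\alpha$.
\item Apply Theorem \ref{thm:matrix} to $A:=WW^T$ and $n$ to obtain $B$. With the pseudoinverse $W^\dagger$, put $Z:=W^\dagger B(W^\dagger)^T$ and
\[
\widetilde T^L_{\vec v}(x,y):=T_{Q\vec v}(x,y)+\vec w(x)\cdot Z\vec w(y).
\]
\end{enumerate}
The weights $\omega_j$ are computed from $\vec v$, so the construction involves neither $s$ nor $p$. We make all choices by fixed rules. For instance, $Y$ in the proof of Theorem \ref{thm:matrix} can be the first nonzero orthogonal projection of a member of a fixed basis onto the admissible subspace. Then $T^L_{\vec v}$ and $\widetilde T^L_{\vec v}$ are Borel functions of $\vec v$.

\begin{theorem}\label{thm:compress}
The kernel $\widetilde T^L_{\vec v}$ has the form $\sum_{\ell\le L}f_\ell\otimes f_\ell$, where the $f_\ell$ are linear combinations of the components of $\vec v$. If $\vec v$ has energy at most $S$, then
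\[
\|T_{\vec v}-\widetilde T^L_{\vec v}\|_p\lesssim SL^{-2\sigma-\frac12}.
\]
\end{theorem}
\begin{proof}
We may assume $p\ge2$. If $n<\nu$, then $L\lesssim1$ and Theorem \ref{thm:trunc} applies. If $J=0$, the error vanishes. In the remaining case $\rank Q\le n$, $Z\succeq0$ and $\rank Z\le2n$, which gives the first assertion.

By the choice of $Q$, we have $c_\alpha(\vec w)=0$ for $\alpha\in\Lambda_J$, that is, $\cP_J\vec w=0$. Hence \eqref{eq:telescope} gives
\[
\vec w=\sum_{j<J}\omega_j\sum_{\alpha\in\Lambda_j}\vec u_\alpha\chi_\alpha.
\]
Since $\ran B\subset\ran A=\ran W$, we have $WZW^T=B$. Together with $T_{\vec v}=T_{Q\vec v}+T_{\vec w}$, this leads to
\[
T_{\vec v}-\widetilde T^L_{\vec v}=\sum_{j,j'<J}\omega_j\omega_{j'}\sum_{\alpha\in\Lambda_j,\ \beta\in\Lambda_{j'}}(A-B)_{\alpha\beta}\,\chi_\alpha\otimes\chi_\beta.
\]
The weights ensure $\tr A\le\sum_{j<J}(J-j)^{-2}<2$. Thus $|A-B|_p\le4n^{-1/2-2\vartheta}$ by Theorem \ref{thm:matrix}, and \eqref{eq:synthesis} yields
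\begin{equation}\label{eq:aposteriori}
\|T_{\vec v}-\widetilde T^L_{\vec v}\|_p\lesssim n^{-\frac12-2\vartheta}\Big(\sum_{j<J}\omega_jr_j^{-d\vartheta}\Big)^2.
\end{equation}
As $\vec w$ has energy at most $S$, we get $\omega_j\lesssim(J-j)r_j^sS^{1/2}$ from \eqref{eq:energy}. Because $s>d\vartheta$, and by \eqref{eq:J},
\[
\sum_{j<J}\omega_jr_j^{-d\vartheta}\lesssim S^{\frac12}r_J^{s-d\vartheta}\sum_{i\ge1}i\,2^{-i(s-d\vartheta)}\lesssim S^{\frac12}n^{\vartheta-\sigma}.
\]
We insert this into \eqref{eq:aposteriori}. The powers $n^{\pm2\vartheta}$ cancel, and $n\sim L$.
\end{proof}

\section{Error analysis for covariance kernel reconstruction}\label{sec:error}
\subsection{Upper bounds}
We apply the two truncations to the data vector $\vec v:=M^{-1/2}(\Pi_h\kappa_m)_{m=1}^M$. It has energy at most $S_M$ and satisfies $T_{\vec v}=R^{(h;M)}$. Our estimators are
\[
R^{(L;h;M)}=T^L_{\vec v}\qquad\text{and}\qquad\widetilde R^{(L;h;M)}:=\widetilde T^L_{\vec v}.
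\]

\begin{theorem}\label{thm:main}
Let $1\le p\le\infty$ and let Assumptions \ref{A:field} and \ref{A:obs} hold. Then, for all $L,M\ge1$ and all $h$,
\begin{align}
\E\|R-\widetilde R^{(L;h;M)}\|_p&\lesssim L^{-2\sigma-\frac12}+h^{s-d\vartheta}+M^{-\frac12},\label{eq:main}\\
\E\|R-R^{(L;h;M)}\|_p&\lesssim L^{-\gamma}+h^{s-d\vartheta}+M^{-\frac12}.\label{eq:mainKL}
\end{align}
If $\kappa$ is Gaussian and $1\le t\le M$, then with probability at least $1-4e^{-t}$ the errors themselves obey these bounds with $\sqrt{t/M}$ in place of $M^{-1/2}$.
\end{theorem}
\begin{proof}
Let $\widehat R$ be either estimator. We split the error into a truncation, a discretization and a sampling part,
\[
R-\widehat R=\underbrace{R^{(h;M)}-\widehat R}_{E_1}+\underbrace{R^{(M)}-R^{(h;M)}}_{E_2}+\underbrace{R-R^{(M)}}_{E_3}.
\]
Theorems \ref{thm:compress} and \ref{thm:trunc} give $\|E_1\|_p\lesssim S_ML^{-2\sigma-1/2}$ and $\|E_1\|_p\lesssim S_ML^{-\gamma}$, respectively. Assumption \ref{A:obs} and the Sobolev embedding give
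\begin{equation}\label{eq:E2}
\|E_2\|_p\le\frac1M\sum_{m=1}^M\|\kappa_m-\Pi_h\kappa_m\|_p\big(\|\kappa_m\|_p+\|\Pi_h\kappa_m\|_p\big)\lesssim S_Mh^{s-d\vartheta}.
\end{equation}
Lemma \ref{lem:sampling} bounds $S_M$ and $\|E_3\|_p$, both in expectation and in probability.
\end{proof}

The spectral gaps can also be removed from the analysis of the tapering estimator in \cite{GLR}. Let $R^{(h)}:=\E[\Pi_h\kappa\otimes\Pi_h\kappa]$. The following perturbation argument is of a known type, cf.\ \cite{DWS}.

\begin{proposition}\label{prop:taper}
Let $T\in\Vh\otimes\Vh$ be any symmetric kernel, let $L\le\dim\Vh$, and let $T^L$ retain the $L$ largest eigenvalues of $T$ on $\Vh$. Then
\[
\|R-T^L\|_2\lesssim L^{-2\sigma-\frac12}+h^s+L^{\frac12}\|T-R^{(h)}\|_\op.
\]
\end{proposition}
\begin{proof}
Let $(\xi_i)$ be an orthonormal basis of the span of the coefficients of $\Pi_h\kappa$ in $L^2(\Omega)$, and put $\vec y:=(\Pi_h\E[\xi_i\kappa])_i$. Then $R^{(h)}=T_{\vec y}$, and $\vec y$ has energy at most $1$ by Bessel's inequality. Let $\mu_\ell$ be the eigenvalues of $T_{\vec y}$ and put $\eta:=\|T-T_{\vec y}\|_\op$. By Weyl's inequality, the discarded eigenvalues of $T$ lie in $[-\eta,\mu_{L+1}+\eta]$. Hence $T^L_{\vec y}-T^L$ has spectral norm at most $2\mu_{L+1}+2\eta$, and its rank is at most $2L$. Thus
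\[
\|R-T^L\|_2\le\|R-R^{(h)}\|_2+\|T_{\vec y}-T^L_{\vec y}\|_2+2\sqrt{2L}\,(\mu_{L+1}+\eta).
\]
Since $R-R^{(h)}=\E[E_2]$, the claim follows from \eqref{eq:E2} and Theorem \ref{thm:trunc} with $p=2$, and from Lemma \ref{lem:decay}.
\end{proof}

\subsection{Lower bounds}
Let $\cG$ be the class of centered Gaussian fields which satisfy Assumption \ref{A:field}. For a Gaussian field $\E\|\kappa\|_{H^s}^4\le3(\E\|\kappa\|_{H^s}^2)^2$, so $\E\|\kappa\|_{H^s}^2\le\frac12$ suffices for membership. Below, $c>0$ denotes a sufficiently small constant.

Fix two disjoint cubes $\dom_1,\dom_2\subset\dom$. A \emph{system of $n$ bumps} consists of $n$ translates $b_1,\dots,b_n$ of a fixed nonzero $C_c^\infty$ function, dilated to width $\sim n^{-1/d}$ and normalized in $L^2$. Their supports are disjoint and lie in $\dom_1$, unless stated otherwise. For $1\le q\le\infty$,
\begin{equation}\label{eq:bumps}
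\|b_i\|_q\sim n^{\frac12-\frac1q},\qquad\Big\|\sum_ia_ib_i\Big\|_{H^s}\lesssim n^\sigma|\vec a|.
\end{equation}
The second bound follows by scaling for integer orders and by the interpolation inequality for the others. Consequently, if $\Sigma\succeq0$ and $\tr\Sigma\le cn^{-2\sigma}$, then $R_\Sigma:=\sum_{i,j}\Sigma_{ij}b_i\otimes b_j$ is the covariance of a field in $\cG$.

\begin{theorem}\label{thm:lower}
Let $1\le p\le\infty$, $\sigma>\vartheta$, and let $\Pi_h:H^s\to\Vh$ be any bounded linear map. Every estimator $\widehat R$ which is a measurable function of $\Pi_h\kappa_1,\dots,\Pi_h\kappa_M$ with values in the kernels of rank at most $L$ satisfies
\[
\sup_{\kappa\in\cG}\E\|R-\widehat R\|_p\gtrsim L^{-2\sigma-\frac12}+h^{s-d\vartheta}+M^{-\frac12}.
\]
The estimator need not be symmetric, positive or contained in $\Vh\otimes\Vh$.
\end{theorem}
\begin{proof}
It suffices to obtain each of the three terms separately.

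\emph{The rank.} It is enough to consider $p=1$. We use a standard counting argument based on Warren's theorem \cite{War}: $N$ real polynomials of degree at most $2$ in $m\le N$ variables attain at most $(8eN/m)^m$ sign patterns in $\{-1,1\}^N$. Let $n:=400L$. The entries of an $n\times n$ matrix of rank at most $L$ are quadratic in $2nL$ variables. Such matrices without zero entries therefore have at most $(1600e)^{n^2/200}\le e^{n^2/16}$ sign patterns.

Let $\Gamma$ be an $n\times n$ matrix of independent random signs. By Hoeffding's inequality, it differs from a given pattern in fewer than $n^2/4$ positions with probability at most $e^{-n^2/8}$. Moreover, $\|\Gamma\|_\op\lesssim\sqrt n$ with probability at least $\frac12$, see \cite[Theorem 4.4.5]{Ver}. As $e^{-n^2/16}<\frac12$, some realization satisfies
\[
\|\Gamma\|_\op\lesssim\sqrt n\qquad\text{and}\qquad|\Gamma-X|_1\ge n^2/4\quad\text{whenever }\rank X\le L.
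\]
Matrices $X$ with zero entries are included here by density. Take $2n$ bumps, $\mu:=cn^{-2\sigma-1}$ and
\[
\Sigma:=\mu\begin{pmatrix}I&\Gamma/\|\Gamma\|_\op\\ \Gamma^T/\|\Gamma\|_\op&I\end{pmatrix}\succeq0.
\]
If a kernel $T$ has rank at most $L$, then so has the matrix $X_{ij}:=\iint T\,(b_i\otimes b_{n+j})$, $1\le i,j\le n$. The functions $b_i\otimes b_{n+j}$ have disjoint supports and are bounded by $Cn$. Hence
\[
\|R_\Sigma-T\|_1\gtrsim n^{-1}\Big|\frac{\mu\,\Gamma}{\|\Gamma\|_\op}-X\Big|_1\gtrsim\mu\,n^{\frac12}\sim L^{-2\sigma-\frac12}.
\]

\emph{The mesh.} Take $n:=2\dim\Vh\sim h^{-d}$ bumps. The space $\mathcal N:=\{\vec a\in\R^n:\Pi_h\sum_ia_ib_i=0\}$ has dimension at least $n/2$. Its orthogonal projector thus has a diagonal entry of size at least $\frac12$. If $p\ge2$, let $\vec a$ be the corresponding column, so that $|\vec a|\le1$ and $|\vec a|_p\ge\frac12$. If $p<2$, let $\sqrt n\,\vec a$ be an extreme point of $\mathcal N\cap[-1,1]^n$. At least $n/2$ of its coordinates are $\pm1$, so $|\vec a|\le1$ and $|\vec a|_p\gtrsim n^{1/p-1/2}$. In both cases, by \eqref{eq:bumps}, the function $g:=cn^{-\sigma}\sum_ia_ib_i$ satisfies
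\[
\Pi_hg=0,\qquad\|g\|_{H^s}\le\tfrac14,\qquad\|g\|_p\gtrsim n^{\vartheta-\sigma}\sim h^{s-d\vartheta}.
\]
Fix $f\in C_c^\infty(\dom_2)$ with $\|f\|_{H^s}=\frac14$, and let $\xi$ be standard normal. The two fields $\xi(f\pm g)\in\cG$ produce the same data. Their covariances differ by $2(f\otimes g+g\otimes f)$, whose norm is at least $2\|f\|_p\|g\|_p$. For one of them the expected error is therefore $\gtrsim h^{s-d\vartheta}$.

\emph{The sample size.} We use the two point method, see \cite[Chapter 2]{Tsy}. Consider the fields $\xi f$ and $\sqrt{1-u}\,\xi f$ with $u:=1/(2\sqrt M)$. The Kullback--Leibler divergence of the second law of the data from the first is at most $\frac M2(-u-\log(1-u))\le\frac M2u^2=\frac18$. By Pinsker's inequality, their total variation distance is at most $\frac14$. The two expected errors thus add up to at least $\frac34u\|f\|_p^2\gtrsim M^{-1/2}$.
\end{proof}

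It remains to show that the weaker exponent in \eqref{eq:mainKL} is the true one.

\begin{theorem}\label{thm:KLsharp}
Let $1\le p\le\infty$ and $\sigma>\vartheta$. Then
\begin{equation}\label{eq:mercer}
\sup_{\kappa\in\cG}\|R-R^L\|_p\sim L^{-\gamma},
\end{equation}
and \eqref{eq:mainKL} fails for every exponent larger than $\gamma$. Moreover, for each $L$ there is a field in $\cG$ such that
\begin{equation}\label{eq:below}
\|R-T\|_p\gtrsim L^{-2\sigma-\frac1p}\qquad\text{whenever }0\preceq T\preceq R\text{ and }\rank T\le L.
\end{equation}
\end{theorem}
\begin{proof}
Put $\mu:=cL^{-2\sigma-1}$. For \eqref{eq:below}, take $n=2L$ bumps and $R=R_\Sigma$ with $\Sigma=\mu I$. An admissible $T$ equals $R_X$ with $0\preceq X\preceq\mu I$ and $\rank X\le L$. Thus $\tr(\Sigma-X)\ge\mu L$, and
\[
\|R-T\|_p\sim n^{1-\frac2p}|\Sigma-X|_p\ge n^{-\frac1p}\tr(\Sigma-X)\gtrsim L^{-2\sigma-\frac1p}.
\]
This proves \eqref{eq:below} and the lower bound in \eqref{eq:mercer} for $2\le p\le2+2\sigma$. For $p<2$, that bound follows from the first part of the proof of Theorem \ref{thm:lower}. For $p>2+2\sigma$, take a system of $L$ bumps $b_i$ in $\dom_1$ and one member $b'$ of a system of $n':=\lceil L^{1+1/(2\sigma)}\rceil$ bumps in $\dom_2$. Let
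\[
R:=2\mu\sum_{i\le L}b_i\otimes b_i+\mu\,b'\otimes b'.
\]
The corresponding Gaussian field lies in $\cG$, since $\E\|\kappa\|_{H^s}^2\lesssim\mu(L^{2\sigma+1}+(n')^{2\sigma})\lesssim c$. The KL truncation discards the narrow bump, so $\|R-R^L\|_p\sim\mu(n')^{2\vartheta}\sim L^{-\gamma}$.

Now suppose that \eqref{eq:mainKL} holds with some exponent $\gamma'$. We show that $\|R-R^L\|_p\lesssim L^{-\gamma'}$ on $\cG$. This gives both the upper bound in \eqref{eq:mercer} and, by the lower bound, $\gamma'\le\gamma$.

We may assume $\lambda_L>\lambda_{L+1}$. Indeed, halving all eigenvalues after the $L$-th keeps the field in $\cG$, halves $R-R^L$, and opens a gap unless $R=R^L$. By \eqref{eq:E2} and Lemma \ref{lem:sampling} with $p=2$, we have $R^{(h;M)}\to R$ in $L^2$ almost surely along a suitable sequence $h\to0$, $M\to\infty$. The gap then implies $R^{(L;h;M)}\to R^L$ in $L^2$. The $L^p$ norm is lower semicontinuous under this convergence, so Fatou's lemma gives
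\[
\|R-R^L\|_p\le\liminf\E\|R-R^{(L;h;M)}\|_p\lesssim L^{-\gamma'}.\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:discussion}
We now ask which parameters are needed for an accuracy $\varepsilon$. Each term in \eqref{eq:main} contains only one parameter, so Theorems \ref{thm:main} and \ref{thm:lower} answer this directly.

\begin{corollary}\label{cor:eps}
Let Assumptions \ref{A:field} and \ref{A:obs} hold and let $0<\varepsilon<1$. The choice
\[
L_\varepsilon=\big\lceil\varepsilon^{-\frac{2d}{4s+d}}\big\rceil,\qquad h_\varepsilon\sim\varepsilon^{\frac1{s-d\vartheta}},\qquad M_\varepsilon=\lceil\varepsilon^{-2}\rceil
\]
gives $\E\|R-\widetilde R^{(L_\varepsilon;h_\varepsilon;M_\varepsilon)}\|_p\lesssim\varepsilon$. Conversely, if an estimator of rank at most $L$ has expected error at most $\varepsilon$ on all of $\cG$, then $L\gtrsim L_\varepsilon$, $h\lesssim h_\varepsilon$ and $M\gtrsim M_\varepsilon$.
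\end{corollary}

The rank $L_\varepsilon$ is the one selected in \cite{GLR} for the $L^2$ error. It now suffices for every admissible $p$. The condition $\sigma>\vartheta$ cannot be dropped, since otherwise the function $g$ in the proof of Theorem \ref{thm:lower} keeps the error bounded away from zero on every mesh.

As an example, consider univariate Brownian motion, for which every $s<\frac12$ is admissible. For the $L^2$ error, the choice in \cite[Section 6]{GLR} uses $M\gtrsim\varepsilon^{-4}$ samples and $h\le M^{-1}$. Corollary \ref{cor:eps} shows that $M\sim\varepsilon^{-2}$, $h\sim\varepsilon^{2+\delta}$ and $L\sim\varepsilon^{-2/3-\delta}$ suffice, for any $\delta>0$. On a finer mesh, the same orders of $M$ and $L$ suffice in every $L^p$ with $p<\infty$.

The difference between the two estimators is largest in the uniform norm. For $s=d$, the KL truncation has worst case error of order $L^{-3/2}$, while Theorem \ref{thm:compress} achieves $L^{-5/2}$. By \eqref{eq:below}, no approximation from below can do better than $L^{-2}$. This applies to Nystr\"om approximations, to the pivoted Cholesky decomposition, and to KL expansions in any other inner product. As $s$ decreases to $d/2$, the KL exponent tends to $0$, while the optimal exponent tends to $3/2$.

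Concerning the cost, the matrix $A$ in our construction has $O(h^{-d})$ rows. The rank reduction takes $O(h^{-d}+L^2)$ steps, each of which solves a linear system and eigenvalue problems. This is polynomial in $L$, $h^{-1}$ and $M$, but more expensive than the single eigendecomposition of the KL truncation, which remains the method of choice for $p\le2$. The right-hand side of \eqref{eq:aposteriori} can be computed from the data before the reduction is carried out, and can be used to select $L$.

\section{Concluding remarks}\label{sec:conclusion}
For random fields with Sobolev regularity, we determined the minimax error of a rank $L$ covariance reconstruction from $M$ finite element samples, up to constants and jointly in all three parameters. The result holds in every $L^p$ in which uniformly consistent reconstruction is possible. It needs a fourth moment, but no spectral gaps, no off-diagonal decay and no relation between the parameters.

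The KL truncation attains this error exactly for $p\le2$. For larger $p$, the optimal rate is restored by a positive semidefinite rank reduction which redistributes the variance of the small modes. We have not tried to optimize its running time, and we do not know whether the same accuracy can be reached at the cost of one eigendecomposition.

\end{document}
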